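# A short proof of Freund's complexity bounds for an infeasible-start algorithm for linear programming

Claude

*Autonomous unpublished manuscript*

Freund (1996) bounded the number of iterations of a path-following algorithm, applied to a solvable linear program from a positive and centered starting point, in terms of the distances from that point to feasibility and to optimality. This paper gives a short, self-contained proof of those bounds, for the same algorithm and with the same constants. The proof applies one orthogonality relation to two comparison points. It needs neither a formula for the Newton direction nor projection matrices, and it allows the starting point to be only approximately centered. It also shows that changing one step size makes the dependence on the distance to feasibility logarithmic instead of linear.

**Keywords:** Linear program, interior-point, infeasible start, Newton method, iteration complexity.

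## 1. Introduction

We study the pair of linear programs

$$
\begin{aligned}
\text{P:}\qquad&\text{minimize } c^Tx&&\text{subject to } Ax=b,\quad x\ge 0,\\
\text{D:}\qquad&\text{maximize } b^Ty&&\text{subject to } A^Ty+s=c,\quad s\ge 0,
\end{aligned}
$$

where $A$ is an $m\times n$ matrix of rank $m$. Freund [1] gave an algorithm that starts from any positive, centered triplet $(\hat x,\hat y,\hat s)$, feasible or not. He measured the distance from this triplet to feasibility by a number $\delta_1$, and its distance to optimality by a number $\delta_2$. His main result (theorems 5.1–5.3 of [1]) is that, when P is solvable, the algorithm reduces both residuals by the factor $\exp(-\Lambda)$ within

$$\lceil(2+4\sqrt n+15n\delta_1)\Lambda\rceil+\lfloor 4\sqrt n\ln\delta_2\rfloor$$

iterations, and that a similar bound holds for the duality gap.

The purpose of this paper is to prove that result more simply. We keep Freund's outline, which is to show that the iterates stay centered and that a barrier weight stays bounded. In [1], the first fact is obtained by expressing the Newton direction through projection matrices, once for each of two kinds of step. The second is obtained by expanding an identity of Mizuno [3] with the help of exact centering. Here both facts are read off from the relation $(x-w)^T(s-z)=0$, which holds for any two primal-dual pairs with the same residuals. Taking $(w,z)$ to be a translate of the current iterate bounds the Newton step in both cases. Taking it between the starting point and an optimal solution bounds the weight.

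Several ingredients come from earlier work. The second comparison point is Mizuno's [3]. The quadratic convergence argument for the primal Newton step is due to Roos and Vial [8], and our lemma 6.1 extends their least-squares description of that step to infeasible points. Shifting a direction to restore orthogonality is a standard device for primal-dual methods, see Kojima [2] and Wright [9, chapter 6]. Permenter [5] takes a related view of the Newton direction, as a correction to a centered but infeasible pair.

To our knowledge, [1] contains the only earlier proof of these bounds. The simplified analysis of Roos [7] assumes a starting point that dominates an optimal solution, which is the case $\delta_2=1$. Potra [6] obtains other bounds that depend on the starting point. The methods of Ye et al. [10] and Mizuno et al. [4] achieve $O(\sqrt nL)$ iterations on data of bit size $L$, but they generate different iterates.

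Sections 2 and 3 fix the definitions. Section 4 presents the algorithm and its two basic properties, from which section 5 derives the complexity bounds. The two properties are proved in sections 6 and 7. Section 8, which is not needed for the main result, treats the modified step size.

### Notation

We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the maximum norm. The diagonal matrices formed from $x,\bar x,\hat x,\dots$ are $X,\bar X,\hat X,\dots$. Inequalities between vectors are componentwise, and $\ln 0=-\infty$.

## 2. The starting point and its distances to feasibility and optimality

### 2.1. THE STARTING POINT

Fix $\gamma\in(0,1)$ and put $\hat\theta=\hat x^T\hat s/n$. Throughout the paper we assume:

**(A.1)** $A$ has rank $m$.

**(P.1)** $\hat x>0$ and $\hat s>0$.

**(P.2)** $\|\hat X\hat s-\hat\theta e\|\le\gamma\hat\theta$.

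The assumption in [1] is $\hat X\hat s=\hat\theta e$, a special case of (P.2). The initial residuals are $r_P=A\hat x-b$ and $r_D=A^T\hat y+\hat s-c$.

### 2.2. DISTANCE TO FEASIBILITY

Freund's first measure is

$$\delta_1=\max\Big\{\min_{Ax=b}\|\hat X^{-1}(x-\hat x)\|,\ \min_{A^Ty+s=c}\|\hat S^{-1}(s-\hat s)\|\Big\}.$$

As in remark 8.1 of [1], we work with any number $\delta$ for which some solution of $A\tilde x=b$, $A^T\tilde y+\tilde s=c$ satisfies

$$|\hat x_j-\tilde x_j|\le\delta\hat x_j,\qquad|\hat s_j-\tilde s_j|\le\delta\hat s_j,\qquad j=1,\dots,n.\tag{2.1}$$

The two minimizers above show that $\delta=\delta_1$ is such a number.

### 2.3. DISTANCE TO OPTIMALITY

Freund's second measure is

$$\delta_2=\max\Big\{1,\ \inf_{x^*}\|\hat X^{-1}x^*\|_\infty,\ \inf_{s^*}\|\hat S^{-1}s^*\|_\infty\Big\},$$

where $x^*$ and $(y^*,s^*)$ range over the optimal solutions of P and D. It is finite exactly when both problems are solvable. The infima are then attained, because the optimal sets are closed. Hence there are optimal solutions with

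$$0\le x^*\le\delta_2\hat x,\qquad 0\le s^*\le\delta_2\hat s,\qquad x_j^*s_j^*=0\quad(j=1,\dots,n).\tag{2.2}$$

The last condition is complementary slackness, the only result of linear programming theory that the proof uses.

## 3. The perturbed equations and approximate solutions

For a scalar $\varepsilon$, let $\mathcal F(\varepsilon)$ be the set of pairs $(x,s)$, of any sign, such that

$$Ax=b+\varepsilon r_P,\qquad A^Ty+s=c+\varepsilon r_D\tag{3.1}$$

for some $y$. By (A.1) this $y$ is unique, and we usually omit it. Thus $(\hat x,\hat s)$ lies in $\mathcal F(1)$, while $(\tilde x,\tilde s)$ and $(x^*,s^*)$ lie in $\mathcal F(0)$.

For $\varepsilon,\mu>0$, we call $(x,s,\varepsilon,\mu)$ a *$\gamma$-approximate solution* if

$$(x,s)\in\mathcal F(\varepsilon),\qquad x>0,\qquad s>0,\qquad\|Xs-\varepsilon\mu e\|\le\gamma\varepsilon\mu.\tag{3.2}$$

These are the relaxed optimality conditions of the barrier problem $\mathrm{BP}(\varepsilon,\mu)$ of [1].

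**PROPOSITION 3.1**

(i) If $(x,s)$ and $(w,z)$ lie in $\mathcal F(\varepsilon)$, then $(x-w)^T(s-z)=0$.

(ii) An affine combination of pairs from sets $\mathcal F(\varepsilon_i)$ lies in $\mathcal F(\varepsilon)$, where $\varepsilon$ is the same combination of the $\varepsilon_i$.

*Proof*

In (i), $x-w$ is in the null space of $A$ and $s-z$ is in the range of $A^T$. Part (ii) holds because (3.1) is jointly affine in $(x,y,s,\varepsilon)$. □

## 4. The path-following algorithm

The constants of the algorithm are

$$
\begin{gathered}
\beta=1+\frac{\sqrt\gamma-\gamma}{\sqrt n-\sqrt\gamma},\qquad K=n(1+\gamma+\beta),\\
C=\frac{\delta K}{1-\gamma},\qquad\alpha=1-\frac{\sqrt\gamma-\gamma}{\sqrt\gamma+\sqrt n+C}.
\end{gathered}\tag{4.1}
$$

We have $0<\alpha<1<\beta$. Clearing denominators gives

$$\gamma+(\beta-1)\sqrt n=\beta\sqrt\gamma,\qquad\gamma+(1-\alpha)(\sqrt n+C)=\alpha\sqrt\gamma.\tag{4.2}$$

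Put $N(x,s)=\|\hat Sx\|+\|\hat Xs\|$.

**ALGORITHM**

**Step 0.** *(Initialize)* Set $(x^0,y^0,s^0,\varepsilon_0,\mu_0)=(\hat x,\hat y,\hat s,1,\hat\theta)$ and $k=0$.

**Step 1.** *(Test)* Write $(\bar x,\bar s,\bar\varepsilon,\bar\mu)=(x^k,s^k,\varepsilon_k,\mu_k)$. Go to step 2 if $N(\bar x,\bar s)\le K\bar\mu$, and to step 3 otherwise.

**Step 2.** *(Decrease $\varepsilon$)* Set $(\varepsilon,\mu)=(\alpha\bar\varepsilon,\bar\mu)$ and go to step 4.

**Step 3.** *(Increase $\mu$)* Set $(\varepsilon,\mu)=(\bar\varepsilon,\beta\bar\mu)$ and go to step 4.

**Step 4.** *(Newton step)* With $t=\varepsilon\mu$, solve for $(u,y)$:

$$A\bar Xu=(\varepsilon-\bar\varepsilon)r_P,\qquad A^Ty+t\bar X^{-1}(e-u)=c+\varepsilon r_D.\tag{4.3}$$

Put

$$x=\bar X(e+u),\qquad s=t\bar X^{-1}(e-u).\tag{4.4}$$

Take $(x,y,s,\varepsilon,\mu)$ as iterate $k+1$, increase $k$ by one, and return to step 1.

With $\delta=\delta_1$ this is exactly the algorithm of [1], whose Newton direction is $d=\bar Xu$. We have only written its two Newton systems as one.

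The square system (4.3) is nonsingular when $\bar x>0$. Indeed, its homogeneous form is $A\bar Xu=0$, $tu=\bar XA^Ty$. This gives $t\|u\|^2=y^TA\bar Xu=0$, and then $y=0$ by (A.1). By construction, every iterate satisfies (3.1) with $\varepsilon=\varepsilon_k\in(0,1]$.

The algorithm has the following two properties.

**THEOREM 4.1**

Every iterate is well defined, is a $\gamma$-approximate solution, and satisfies $(x^k)^Ts^k\le n\varepsilon_k\mu_k$.

**THEOREM 4.2**

For every $k$, $\mu_k\le\delta_2\hat\theta$.

## 5. Complexity bounds for the algorithm

Put

$$R=2+4\sqrt n+15n\delta,\qquad T(\Lambda)=\lceil R\Lambda\rceil+\lfloor4\sqrt n\ln\delta_2\rfloor.$$

**THEOREM 5.1**

Assume (A.1), (P.1) and (P.2) with $\gamma=1/4$, and let $\delta$ satisfy (2.1). Suppose that $\delta_2$ is finite, and let $\tau>0$. Then all iterates have $x^k>0$ and $s^k>0$, and:

(i) *(Primal feasibility)* $\|b-Ax^k\|\le\tau$ for all $k\ge T\big(\ln(\|r_P\|/\tau)\big)$.

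(ii) *(Dual feasibility)* $\|c-A^Ty^k-s^k\|\le\tau$ for all $k\ge T\big(\ln(\|r_D\|/\tau)\big)$.

(iii) *(Optimality)* $(x^k)^Ts^k\le\tau$ for all $k\ge T\big(\ln\delta_2+\ln(\hat x^T\hat s/\tau)\big)$.

For $\delta=\delta_1$, parts (i) and (ii) are theorems 5.1 and 5.2 of [1]. Part (iii) is slightly stronger than theorem 5.3 of [1], which has $1.25\,\hat x^T\hat s$ in place of $\hat x^T\hat s$. When $\delta_2=\infty$, the bounds of [1] are infinite and there is nothing to prove.

*Proof*

For $\gamma=1/4$ we have $\beta=1+1/(4\sqrt n-2)\le3/2$. Hence $C\le11n\delta/3$, and

$$\ln\beta\ge1-\frac1\beta\ge\frac1{4\sqrt n},\qquad\frac1{1-\alpha}=2+4\sqrt n+4C\le R.\tag{5.1}$$

Let the first $k$ iterations make $k_2$ visits to step 2 and $k_3$ visits to step 3. Theorem 4.2 gives $\beta^{k_3}\le\delta_2$, so $k_3\le\lfloor4\sqrt n\ln\delta_2\rfloor$. If $k\ge T(\Lambda)$, it follows that $k_2\ge R\Lambda$, and therefore

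$$\varepsilon_k=\alpha^{k_2}\le\exp(-k_2/R)\le\exp(-\Lambda).$$

By (3.1) and theorems 4.1 and 4.2, the quantities in (i), (ii) and (iii) are at most $\varepsilon_k\|r_P\|$, $\varepsilon_k\|r_D\|$ and $\varepsilon_k\delta_2\hat x^T\hat s$, respectively. This proves all three parts, since a residual that starts at zero stays at zero. Positivity is part of theorem 4.1. □

## 6. Proof of theorem 4.1

Consider one iteration, in the notation of the algorithm, with $\bar x>0$. Any solution of the new equations bounds the Newton step.

**LEMMA 6.1**

For every $(w,z)\in\mathcal F(\varepsilon)$,

$$\|u\|^2\le\|\bar X^{-1}(w-\bar x)\|^2+\|e-t^{-1}\bar Xz\|^2.$$

*Proof*

Put $f=\bar X^{-1}(w-\bar x)$ and $g=e-t^{-1}\bar Xz$. By (4.4), $x-w=\bar X(u-f)$ and $s-z=-t\bar X^{-1}(u-g)$. Proposition 3.1(i) gives $(u-f)^T(u-g)=0$, which is equivalent to

$$\|f\|^2+\|g\|^2=\|u\|^2+\|f+g-u\|^2.\qquad\square$$

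*Proof of theorem 4.1*

The starting point has the stated properties by (P.1) and (P.2). Suppose that the current iterate has them, and put $\bar t=\bar\varepsilon\bar\mu$.

It suffices to show that $\|u\|\le\sqrt\gamma$. For then (4.4) gives $x>0$, $s>0$ and $x_js_j=t(1-u_j^2)$, whence $x^Ts\le nt$ and $\|Xs-te\|\le t\|u\|^2\le\gamma t$.

Let $\eta=\bar\varepsilon-\varepsilon$ and $(p,q)=(\hat x-\tilde x,\ \hat s-\tilde s)$. By proposition 3.1(ii), the pair $(\bar x-\eta p,\ \bar s-\eta q)$ lies in $\mathcal F(\varepsilon)$. Apply lemma 6.1 to this pair. The triangle inequality and (3.2) give

$$
\begin{aligned}
t\|u\|&\le\eta t\|\bar X^{-1}p\|+\|te-\bar X\bar s+\eta\bar Xq\|\\
&\le\gamma\bar t+|t-\bar t|\sqrt n+\eta\big(t\|\bar X^{-1}p\|+\|\bar Xq\|\big).
\end{aligned}\tag{6.1}
$$

After step 3 we have $\eta=0$ and $t=\beta\bar t$, so the last line equals $t\sqrt\gamma$ by (4.2).

After step 2, condition (2.1) and the test in step 1 give

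$$\|\bar Sp\|+\|\bar Xq\|\le\delta N(\bar x,\bar s)\le\delta K\bar\mu.\tag{6.2}$$

Also $t\le\bar t\le\bar x_j\bar s_j/(1-\gamma)$ for each $j$, by (3.2). The expression in parentheses in (6.1) is therefore at most $\delta K\bar\mu/(1-\gamma)=C\bar\mu$. Since $\eta\bar\mu=(1-\alpha)\bar t$ and $t=\alpha\bar t$, (4.2) yields

$$t\|u\|\le\bar t\big(\gamma+(1-\alpha)(\sqrt n+C)\big)=t\sqrt\gamma.\qquad\square$$

## 7. Proof of theorem 4.2

We may assume that $\delta_2$ is finite. Take $x^*$ and $s^*$ as in (2.2). For the current iterate $(\bar x,\bar s,\bar\varepsilon,\bar\mu)$, put

$$w=\bar\varepsilon\hat x+(1-\bar\varepsilon)x^*,\qquad z=\bar\varepsilon\hat s+(1-\bar\varepsilon)s^*.$$

By proposition 3.1(ii), $(w,z)\in\mathcal F(\bar\varepsilon)$. The ratios $w_j/\hat x_j$ and $z_j/\hat s_j$ lie in $[\bar\varepsilon,\delta_2]$, and for each $j$ at least one of them equals $\bar\varepsilon$. Hence $w^Tz\le\bar\varepsilon\delta_2\hat x^T\hat s=n\bar\varepsilon\delta_2\hat\theta$.

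The Euclidean norm of a positive vector is at most the sum of its components. So proposition 3.1(i) and theorem 4.1 give

$$\bar\varepsilon N(\bar x,\bar s)\le z^T\bar x+w^T\bar s=\bar x^T\bar s+w^Tz\le n\bar\varepsilon(\bar\mu+\delta_2\hat\theta).$$

Step 3 is visited only when $N(\bar x,\bar s)>n(1+\gamma+\beta)\bar\mu$, and this forces $\beta\bar\mu<\delta_2\hat\theta$. Thus $\mu$ starts at $\hat\theta\le\delta_2\hat\theta$ and is never increased beyond $\delta_2\hat\theta$. □

This completes the proof of theorem 5.1.

## 8. Discussion

Freund observes in section 8.1 of [1] that a wrong guess of the optimal basis can make $\delta$ very large. This is costly, because $T(\Lambda)$ is linear in $\delta$. Lemma 6.1 accepts any comparison point, however, and once $\bar\varepsilon<1$ we can obtain one by extrapolating from the starting point through the current iterate. This reduces the dependence on $\delta$ to a logarithm.

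**PROPOSITION 8.1**

Under the assumptions of theorem 5.1, modify step 2 as follows: whenever $\bar\varepsilon<1$, compute $\alpha$ from (4.1) with $\min\{\delta,\,2/(1-\bar\varepsilon)\}$ in place of $\delta$. Then theorem 5.1 holds for the modified algorithm. It also holds with $T(\Lambda)$ replaced by

$$T'(\Lambda)=1+\lceil37n(\Lambda+\ln R)\rceil+\lfloor4\sqrt n\ln\delta_2\rfloor.$$

*Proof*

At a visit to step 2 with $2/(1-\bar\varepsilon)<\delta$, use $(p,q)=(\hat x-\bar x,\ \hat s-\bar s)/(1-\bar\varepsilon)$ in section 6. The pair $(\bar x-\eta p,\ \bar s-\eta q)$ again lies in $\mathcal F(\varepsilon)$, by proposition 3.1(ii). Since $\|\bar X\bar s\|\le\bar x^T\bar s\le n\bar\mu$ and $K\ge2n$,

$$\|\bar Sp\|+\|\bar Xq\|\le\frac{N(\bar x,\bar s)+2\|\bar X\bar s\|}{1-\bar\varepsilon}\le\frac{2}{1-\bar\varepsilon}K\bar\mu.$$

This replaces (6.2), and the rest of sections 6 and 7 is unchanged. The modification never increases $\alpha$, so theorem 5.1 remains true.

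For the second bound, it suffices as in section 5 to show that $\varepsilon_k\le\exp(-\Lambda)$ when $k\ge T'(\Lambda)$. We may assume that $\Lambda>0$. Put $\omega=(1-\varepsilon)/\varepsilon$. The first visit to step 2 makes $\omega\ge1-\alpha\ge1/R$. At each later visit, (5.1) gives

$$\frac1{1-\alpha}\le2+4\sqrt n+\frac{30n}{1-\bar\varepsilon}\le\frac{36n}{1-\bar\varepsilon},$$

and so

$$\omega-\bar\omega\ge\frac{1-\alpha}{\bar\varepsilon}\ge\frac{\bar\omega}{36n}.$$

Each such visit therefore multiplies $\omega$ by at least $1+1/(36n)\ge\exp(1/(37n))$. If $k\ge T'(\Lambda)$, then $k_2-1\ge37n(\Lambda+\ln R)$, and hence $1/\varepsilon_k\ge\omega\ge\exp(\Lambda)$. □
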